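# The exact price of dimension reduction in single-index conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** A conditional density given one predictor can be estimated with the sharp minimax constant. That predictor is often a score, a linear combination of many variables. This article finds the exact asymptotic minimax risk when the score must be learned from the same data. The predictors are centered Gaussian of dimension $d=o(n)$. The density belongs to a Sobolev class of integer orders $\alpha$ in the response and $\beta$ in the score, not both equal to one. Up to a sharp critical dimension, the minimax risk is that of an oracle who knows the score, constant included. Beyond it, the risk is given by a variational formula. Far beyond it, the risk is an identified constant times $d\ln(n/d)/n$, so the parametric price $d/n$ is unattainable. One estimator attains these risks without knowing the smoothness or the covariance of the predictors. The results follow from an oracle inequality and a matching lower bound, valid for any set of candidate scores that satisfies a local entropy condition.

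**Keywords** Dimension reduction · Metric entropy · MISE · Oracle inequality · Pinsker constant

## 1 Introduction

Let $(Y_l,X_l)$, $l=1,\dots,n$, be independent copies of $(Y,X)\in\mathbb R\times\mathbb R^d$. We estimate the conditional density (c.d.) $f(y|x)$ under the mean integrated squared error (MISE). For $d=1$, Efromovich (2007, 2010a) developed the sharp minimax theory, including an estimator that matches an oracle and reduces the dimension when the predictor is irrelevant. The predictor in his actuarial example is a credit score, which is itself the outcome of a dimension reduction. We ask whether the oracle can still be matched when the score is unknown.

The model is
$$f(y|x)=g\big(y\,|\,\Phi(\theta^Tx)\big),\qquad \theta\in\Theta. \tag{1}$$
Here $X$ is standard normal, $\Theta$ is a known set of unit vectors, and $\Phi$ is the normal distribution function. Thus the score $\Phi(\theta^TX)$ is uniform on $[0,1]$. Both $g$ and $\theta$ are unknown, and $d$ and $\Theta$ may depend on $n$. A known covariance reduces to this case by a change of variables. An unknown one is treated in Corollary 2.

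We show that the minimax MISE is the *maximum* of two terms, rather than their sum. The first is the oracle's risk. The second depends on $\Theta$ only through its entropy at the scale of the bandwidth.

Dimension reduction for conditional distributions in fixed dimension is studied by Hall and Yao (2005) and Efromovich (2010b). For single-index regression, Gaïffas and Lecué (2007) obtain optimal rates in fixed dimension, and Alquier and Biau (2013) obtain high-dimensional upper bounds with logarithmic factors. Barbier et al. (2019) compute Bayes risks for a known link. For selection of coordinates, rates appear in Dalalyan et al. (2014) and Shen and Ghosal (2016).

The closest sharp results concern detection and selection among orthogonal Gaussian channels; see Ingster and Lepski (2003), Gayraud and Ingster (2012) and Butucea and Stepanova (2017). Our second term is a relative of their detection boundaries. Here the candidates may form a strongly correlated continuum, and the noise level is part of the unknown density. We know of no earlier exact minimax risk for a single-index model with unknown link and growing dimension.

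The lower bound follows the all-or-nothing idea of Reeves et al. (2019) and uses oscillating links, as do Song et al. (2021). The estimator builds on the progressive mixtures of Yang (2000) and Juditsky et al. (2008).

Section 2 describes the oracle and the lower bound. Section 3 presents the estimator, its oracle inequality and the consequences. Section 4 contains the proofs.

The following notation is used throughout. The cosine basis is $\varphi_0=1$, $\varphi_r(z)=\sqrt2\cos(\pi rz)$, and $\|v\|_\beta^2:=\sum_r(\pi r)^{2\beta}\langle v,\varphi_r\rangle^2$. The norm $\|\cdot\|$ is the $L_2$ norm, with Lebesgue measure for $y\in\mathbb R$ and $z\in[0,1]$, and the law of $X$ for $x$. Generic positive constants are $C$ and $c$. "With high probability" means with probability tending to one. Directions, identified up to sign, carry the metric
$$\Delta(\theta,t):=\{1-(\theta^Tt)^2\}^{1/2}.$$
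Finally, $H(h)$ is the logarithm of the size of a smallest $h$-net of $\Theta$.

## 2 Oracle and the price of dimension reduction

Put $\hat g(u,r):=\iint e^{iuy}\varphi_r(z)g(y|z)\,dy\,dz$ and $a(u,r):=u^{2\alpha}+(\pi r)^{2\beta}$. We use the Sobolev class of Efromovich (2010a).

**Assumption 1** The function $g$ belongs to the class $\mathcal S$ of c.d.'s on $\mathbb R\times[0,1]$ with
$$\mathcal E(g):=\sum_{r\ge0}\frac1{2\pi}\int a(u,r)|\hat g(u,r)|^2du\le Q .$$
The orders $\alpha,\beta$ are positive integers, not both equal to one.

Set
$$\gamma:=\frac1{2\alpha}+\frac1{2\beta},\qquad \rho_n:=n^{-1/(1+\gamma)},\qquad N:=n\rho_n,$$
$$\kappa:=\pi^{-2}\,\mathrm{area}\{u,v\ge0:u^{2\alpha}+v^{2\beta}\le1\}.$$
Since $\gamma<1$, Sobolev embedding bounds all members of $\mathcal S$ by a constant $\bar B$. Write
$$g(y|z)=b(y)+\psi(y,z),$$
where $b$ is the density of $Y$. Then $\mathcal E(g)=\mathcal E(b)+\mathcal E(\psi)$ and $\mathcal E(b)=\|b^{(\alpha)}\|^2$.

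Let $T_0$ attain the minimum in
$$P:=\min_{T>0}\Big\{\frac QT+\frac{\kappa T^\gamma}{(\gamma+1)(2\gamma+1)}\Big\},$$
and let $\mu:=(1-\sqrt{a\rho_n/T_0})_+$ be the filter of Pinsker (1980). For a direction $t$, define $\tilde g_t$ as the function whose transform is $\mu(u,r)$ times the sample mean of $e^{iuY_l}\varphi_r(\Phi(t^TX_l))$. Put $\tilde f_t(y|x):=\tilde g_t(y|\Phi(t^Tx))$.

The *oracle* is $\tilde f^*:=\tilde f_\theta$. The two terms in $P$ bound its squared bias and variance, so its MISE is at most $(1+o(1))P\rho_n$. Efromovich (2007, Theorem 4.1(a)) proved that, for an observed uniform predictor, every estimator has maximal MISE over $\mathcal S$ at least $(1+o(1))P\rho_n$.

To define the second term, put
$$\chi(w):=-\ln(1-w)-w,\qquad G(v):=\int_0^1\chi\big(v(1-s)\big)\,d(s^\gamma),\quad 0\le v\le1,$$
and
$$D(\lambda):=\sup_b\ \inf_{\eta\ge\|b\|_\infty,\ T>0}\Big\{2\eta\lambda+\frac{Q-\mathcal E(b)}T+\kappa T^\gamma\eta\int G\Big(\frac{b(y)}\eta\Big)dy\Big\}. \tag{2}$$
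The supremum is over densities $b$ with $\mathcal E(b)\le Q$. Let $B$ be the supremum of $\|b\|_\infty$ over these densities.

**Lemma 1** *The function $D$ is continuous and nondecreasing, $D(0)=0$, and $2B\lambda\le D(\lambda)\le2B\lambda+C$. Hence*
$$\lambda^*:=\max\{\lambda:D(\lambda)\le P\}\in(0,\infty).$$
*If $\alpha=1$, then $B=(9Q/16)^{1/3}$.*

**Assumption 2** There are sequences $h\to0$, $K\to\infty$ and $\bar d\ge0$ such that, with $L:=H(h)$ and $\rho:=h^{2\beta}$:

(i) $\rho\asymp\rho_n+L/n$;

(ii) every ball of $\Theta$ of radius $s\le Kh$ is covered by $e^{\bar d}$ balls of radius $s/2$, and $\bar d\ln(1/h)=O(n\rho)$.

Part (i) defines the bandwidth. Part (ii) restricts $\Theta$ only at small scales. It holds for the whole sphere and for well-separated finite sets.

**Theorem 1** *Under Assumptions 1 and 2,*
$$\mathcal R_n:=\inf_{\check f}\sup_{g\in\mathcal S,\ \theta\in\Theta}E\|\check f-f\|^2\ \ge\ (1+o(1))\,\rho_n\max\{P,\ D(L/N)\}.$$

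## 3 Estimator and its oracle inequality

After decreasing $K$, we may assume that $\ln K=o(\ln(1/h))$ and that Assumption 2(ii) holds up to radius $4Kh$. Then
$$\bar d\ln K=o(n\rho). \tag{3}$$

The estimator rests on the fact that most frequencies of one score cannot be seen through a distant score.

**Lemma 2** *There are an orthonormal basis $\{\phi_r\}_{r\ge1}$ of the zero-mean functions on $[0,1]$ and a set of indices $\mathcal H$, both depending on $n$, with the following properties.*

(a) *Uniformly in the coefficients, $\|\sum c_r\phi_r\|_\beta^2=(1+o(1))\sum(\pi r)^{2\beta}c_r^2$. Also $\sum_{r\le R}\phi_r^2\le4R$ for all $R$.*

(b) *For each fixed $U$, all but $o(1/h)$ of the indices $r\le U/h$ belong to $\mathcal H$.*

(c) *Uniformly over $u\in\mathrm{span}\{\phi_r:r\in\mathcal H\}$, functions $v$, $\sigma\in[1/2,1]$ and $\Delta(\theta,t)\ge Kh/2$,*
$$|E\,u(\Phi(\theta^TX))\,v(\Phi(\sigma t^TX))|\le o(h^\beta)\,\|u\|\,\|v\|_\beta .$$

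For an interval $I$, let $v_l$ be the orthonormal eigenfunctions of the form $\int_I(v^{(\alpha)})^2$ on $H^\alpha(I)$, with eigenvalues $a_l'$. Extend them by zero outside $I$. For $j=(I,l,r)$ set
$$e_j(y,z):=v_l(y)\phi_r(z),\qquad a_j:=a_l'+(\pi r)^{2\beta}. \tag{4}$$

Fix a small $\varepsilon>0$. Constants $\varepsilon_1,\varepsilon_2,U,\delta$, which depend on $\varepsilon$, are chosen in this order in the proof. Set aside six auxiliary subsamples of size $\lfloor\varepsilon n\rfloor$. The remaining $n_1$ observations form the main sample.

To *validate* a finite list of estimates on a subsample, first project every slice $F(\cdot|x)$ in $L_2$ onto $\{0\le v\le\bar B,\ \int v\le1\}$. Then choose the member that minimizes
$$\sum_l\Big[\int F^2(y|X_l)\,dy-2F(Y_l|X_l)\Big].$$

**Step 1 (pilot).** On one auxiliary subsample, compute $\tilde f_t$ for all $t$ in a smallest $\sqrt\rho$-net of $\Theta$. Validate them on a second subsample, and let $\hat t$ be the winning direction. For every $s=2^{-k}Kh\ge\sqrt\rho$, $k\ge0$, *shortlist* a smallest $sK^{-4}/4$-net of the ball of radius $2s$ about $\hat t$. Use two more subsamples to compute an independent *spare* copy of the validated pilot.

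**Step 2 (mixture).** From the fifth subsample, compute a Fourier cutoff estimate $\hat b$ of $b$ with MISE $O(n^{-2\alpha/(2\alpha+1)})=o(\rho)$. From the same subsample, let $\bar b$ be $3\varepsilon_1$ plus the histogram of the responses with bins of length $\varepsilon_2$. Use the system (4) over all bins, and let $\bar b_j$ be the value of $\bar b$ on the bin of $j$. Call $j$

- *outer* if $a_j>U/\rho$;
- *hidden* if it is not outer, $r\in\mathcal H$ and $r>\delta/h$;
- *open* otherwise.

Carry out the following for every pair $(\eta,T)$ in the finite grid
$$\eta\in\varepsilon\mathbb N\cap(\sup\bar b,\ 2\varepsilon^{-2}],\qquad T\rho\in(1+\varepsilon)^{\mathbb Z}\cap[\varepsilon^{1/\gamma},\ 2/\varepsilon].$$
Put $w_j:=\bar b_j(1-a_j/T)_+/\eta$ and $S_j:=w_j/(1-w_j)$. For $\varepsilon n\le m<n_1$, let
$$\nu_{mj}:=\frac{mS_j}{n_1+mS_j}\ \text{ (hidden)},\qquad \nu_{mj}:=1\ \text{ (open)},\qquad \nu_{mj}:=0\ \text{ (outer)}.$$

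Let $\Theta_1$ be a maximal $hK^{-3}/2$-separated subset of $\Theta$. For $t\in\Theta_1$, let $\hat\psi_{mtj}$ be the mean of $e_j(Y_l,\Phi(t^TX_l))$ over the first $m$ main observations. Project $\sum_j\nu_{mj}\hat\psi_{mtj}e_j$, in $L_2$ with weight $1/\bar b$, onto
$$\mathcal C:=\Big\{\sum c_je_j:\ \sum c_j^2\le1/K,\ \sum a_jc_j^2\le2Q\Big\}.$$
Call the result $\tilde\psi_{mt}$, and put $F_{mt}(y|x):=\hat b(y)+\tilde\psi_{mt}(y,\Phi(t^Tx))$.

Score a prediction $F$ on the next observation by
$$\ell_m(F):=\frac{F(Y_{m+1}|X_{m+1})}{\bar b(Y_{m+1})}-\frac12\int\frac{F^2(y|X_{m+1})}{\bar b(y)}\,dy .$$
Define probabilities $\pi_{mt}\propto\exp\{\sum_{\varepsilon n\le k<m}\ell_k(F_{kt})\}$ on $\Theta_1$. Let $\bar F_m:=\sum_t\pi_{mt}F_{mt}$, and let $\bar F$ be the average of $\bar F_m$ over $m$. Shortlist every $t\in\Theta_1$ whose ball of radius $Kh$ has $\pi_m$-mass above $1/n$ for some $m$.

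**Step 3 (choice).** Form a list of the spare pilot, all mixtures $\bar F$, and the main-sample estimates $\tilde f_t$ for all shortlisted $t$. Validate it on the sixth subsample. The result is the estimator $\tilde f$.

The construction exploits a dichotomy. If the weights ever notice the true score, the oracle can be imitated. If they never do, the mixture itself is accurate.

**Theorem 2 (Oracle inequality)** *Let Assumptions 1 and 2 hold, and let $\varepsilon\to0$ sufficiently slowly. Then, uniformly over $g\in\mathcal S$ and $\theta\in\Theta$,*
$$E\|\tilde f-f\|^2\le\max\big\{E\|\tilde f^*-f\|^2,\ \rho_nD(L/N)\big\}+o(\rho_n+L/n).$$

**Corollary 1** *Under Assumptions 1 and 2,*
$$\mathcal R_n=(1+o(1))\,\rho_n\max\{P,\ D(L/N)\}. \tag{5}$$
*In particular, $\mathcal R_n\sim P\rho_n$ if and only if $\limsup L/N\le\lambda^*$.*

**Corollary 2** *Let Assumption 1 hold, let $\Theta$ be the whole sphere, and let $d=o(n)$. Then (5) holds with $L=d\ln(n/d)/(2\beta)$. Put*
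$$d_n^*:=2\beta(1+\gamma)\lambda^*\,\frac{n^{\gamma/(1+\gamma)}}{\ln n}.$$

(a) *$\mathcal R_n\sim P\rho_n$ if and only if $\limsup d/d_n^*\le1$.*

(b) *If $d/d_n^*\to\infty$, then*
$$\mathcal R_n\sim\frac{B}{\beta}\,\frac{d\ln(n/d)}{n}.$$

(c) *Let $X\sim N(0,\Sigma)$ with unknown nonsingular $\Sigma$, and let $\theta^T\Sigma\theta=1$ in (1). One estimator attains (5) uniformly in $\Sigma$, simultaneously for all $(\alpha,\beta,Q)$ allowed by Assumption 1.*

**Corollary 3** *Let Assumption 1 hold, and let $\Theta$ consist of $M$ directions with $\ln M=o(n)$. If their minimal distance is of larger order than $(\rho_n+n^{-1}\ln M)^{1/(2\beta)}$, then (5) holds with $L=\ln M$.*

Thus correlations between candidate scores do not affect even the constant, as long as the scores differ by much more than a bandwidth.

The estimator searches over nets, and we make no claim of computational efficiency. Non-Gaussian designs, several indices and the case $\alpha=\beta=1$ are not covered.

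## 4 Proofs

**Proof of Lemma 1** The function $G$ is a power series with positive coefficients that starts at $v^2$, and $G(1)<\infty$. Hence
$$cv^2\le G(v)\le Cv^2,\qquad \eta\int G(b/\eta)\le C\|b\|_\infty/\eta, \tag{6}$$
and $\eta G(b/\eta)$ decreases in $\eta$.

From (2), $D(\lambda)\le D(k\lambda)\le kD(\lambda)$ for $k\ge1$, and $D(\lambda)\ge2B\lambda$. The choice $\eta=B$, $T=1$ gives the upper bound. The choice $\eta=\lambda^{-1/2}$, $T=\lambda^{-1/4}$ gives $D(0+)=0$.

For $\alpha=1$ we have $2\|b\|_\infty^{3/2}\le\frac32\int\sqrt b\,|b'|\le\frac32\sqrt Q$. Equality holds for a rescaled $(1-|y|)_+^2$. ∎

We use standard facts about the orthonormal Hermite polynomials $\mathsf H_k$. For $F=\sum F_k\mathsf H_k$, a fixed integer $p$ and a standard normal $\xi$,
$$[F]_p^2:=\sum(1+k)^pF_k^2\asymp\sum_{l\le p}E\{F^{(l)}(\xi)\}^2 .$$
Mehler's formula states that
$$E\{\mathsf H_k(t^TX)\,|\,\theta^TX\}=(\theta^Tt)^k\,\mathsf H_k(\theta^TX). \tag{7}$$
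For $\sigma\in[1/2,1]$, the density of $\Phi(\sigma\xi)$ is at most $1/\sigma$. The derivatives of $\Phi$ are bounded, so the chain rule gives, for zero-mean $v$,
$$[v(\Phi(\sigma\,\cdot))]_\beta\le C\|v\|_\beta. \tag{8}$$

**Proof of Lemma 2** Fix a small $\zeta>0$. Split the integers in $(\zeta/h,\,1/(\zeta h)]$ into $q=q(\zeta)$ consecutive blocks, within each of which $r^{2\beta}$ varies by a factor at most $1+\zeta$. Put
$$p:=\lfloor\zeta/(3qh)\rfloor,\qquad z_0:=\zeta^2/(4\pi e^2q).$$
Let $V$ be the $3p$-dimensional space of functions that are polynomials of degree below $p$ on each of $[0,z_0]$, $[z_0,1-z_0]$ and $[1-z_0,1]$.

In the cosine span of each block, choose an orthonormal basis with all but at most $3p$ members orthogonal to $V$. The indices of the members orthogonal to $V$ form $\mathcal H$. Outside the blocks keep $\phi_r=\varphi_r$.

The two forms in (a) agree within a factor $1+\zeta$. The sum of squares over a complete block is unchanged, which gives the bound $4R$. At most $2\zeta/h$ indices $r\le1/(\zeta h)$ lie outside $\mathcal H$.

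Let $u$ be as in (c), with $\|u\|=1$. It is a cosine polynomial of degree at most $R=1/(\zeta h)$. On either end interval, its Taylor polynomial of degree $p-1$ has error at most
$$\sqrt{2R}\,(\pi Rz_0)^p/p!\le\sqrt{2R}\,e^{-p}$$
for large $n$. Since $u\perp V$, the norm of $u$ on these intervals is $O(h^{\beta+1})$.

We may take $v$ to have zero mean. Put $w(z):=E\{v(\Phi(\sigma t^TX))\,|\,\Phi(\theta^TX)=z\}$. From (7), (8) and $(1+k)(1-\Delta^2)^k\le2/\Delta^2$,
$$[w\circ\Phi]_{\beta+1}\le C\|v\|_\beta/\Delta(\theta,t).$$
On the middle interval, $\Phi^{-1}$ is smooth. Jackson's inequality therefore approximates $w$ there by a polynomial of degree below $p$, with $L_2$ error at most $C_\zeta p^{-\beta-1}\|v\|_\beta/\Delta(\theta,t)$. Thus
$$|\langle u,w\rangle|\le C_\zeta h^\beta K^{-1}\|v\|_\beta.$$
Now let $\zeta\to0$ sufficiently slowly. ∎

**Lemma 3** *Consider the system (4) on one interval $I$, or its analogue for the form restricted to $\{v\in H_0^\alpha(I):\int v=0\}$. For continuous $F$, as $T\to\infty$,*
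$$\sum_{a_j\le T}F(a_j/T)=\kappa|I|T^\gamma\Big(\int_0^1F(s)\,d(s^\gamma)+o(1)\Big). \tag{9}$$
*Moreover, for all $T$,*
$$\sum_{a_j\le T}e_j^2\le C\big(|I|^{-1}+T^{1/(2\alpha)}\big)T^{1/(2\beta)}. \tag{10}$$

*Proof* Both form domains, and the periodic one, have finite codimension in $H^\alpha(I)$. The min–max principle gives $a_l'\sim(\pi l/|I|)^{2\alpha}$. Counting lattice points yields (9).

Apply the Gagliardo–Nirenberg inequality
$$\|v\|_\infty^2\le C\big(|I|^{-1}\|v\|^2+\|v\|^{2-1/\alpha}\|v^{(\alpha)}\|^{1/\alpha}\big)$$
to $v=\sum_{a_l'\le T}v_l(y)v_l$. It gives $\sum_{a_l'\le T}v_l^2(y)\le C(|I|^{-1}+T^{1/(2\alpha)})$. Lemma 2(a) then gives (10). ∎

**Lemma 4** *Let $\bar V$ be the mean of $m$ independent copies of a Hilbert-valued $V$. Suppose that $\|V\|^2\le Cm$ and $E\langle V,v\rangle^2\le C\|v\|^2$ for all $v$. Then, for nonrandom $v_0$, the variable $W=\|\bar V-v_0\|^2$ satisfies $\mathrm{Var}\,W\le C'm^{-1}EW$.*

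*Proof* Put $v=EV-v_0$ and $\tau=E\|V-EV\|^2$, so that $EW=\|v\|^2+\tau/m$. Expand $W$ in the centered summands. The linear term has variance $O(\|v\|^2/m)$. The diagonal and off-diagonal quadratic terms each have variance $O(\tau/m^2)$. ∎

**Proof of Theorem 1** Reveal $\theta$. The components of the predictors orthogonal to $\theta$ are then independent noise and can be averaged out by convexity. Efromovich's bound gives $\mathcal R_n\ge(1+o(1))P\rho_n$.

For the second term, pass to a subsequence along which $L/N\to\lambda\in[0,\infty]$. By Lemma 1 we may assume $\lambda>0$, so that $L\asymp n\rho$. Dilating $b$ shows that the suprema defining $D$ and $B$ may be restricted to densities with $Q_b:=Q-\mathcal E(b)>0$. Fix such a $b$ and a small $\varepsilon>0$.

*A general bound.* Let $0\le b_0\le b$ be a step function supported on finitely many bounded intervals. On them use the restricted systems of Lemma 3, with $r\in\mathcal H$ only. We shall put a prior on
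$$\psi=\sqrt{b_0}\,\sum_j\vartheta_je_j$$
such that, throughout its support,
$$\mathcal E(\psi)\le Q_b,\qquad\|\psi\|^2=O(\rho),\qquad\|\psi\|_\infty=o(1). \tag{11}$$
Then $b+\psi\in\mathcal S$ for large $n$. Independently, draw $\theta$ uniformly from a maximal $Kh$-separated set $\Theta'\subset\Theta$. By (3), $\ln|\Theta'|\ge(1-o(1))L$.

Give the statistician extra data: a mark $\iota\in\{0,1\}$ for each observation, equal to one with conditional probability $(b_0+\psi)/(b+\psi)$. Relative to $\psi=0$, a marked observation has likelihood ratio $1+\sum\vartheta_ju_j$, where
$$u_j:=\iota\,e_j(Y,\Phi(\theta^TX))/\sqrt{b_0(Y)}.$$
Under $(\theta,\vartheta)$ we have $Eu_j=\vartheta_j$, and $Euu^T$ differs from the identity by $o(1)$ in operator norm.

Let $\Lambda_\theta$ be the likelihood ratio of the sample, averaged over the prior of $\vartheta$. Suppose that, at the true $\theta$,
$$\ln\Lambda_\theta\le(1-\varepsilon)L+o_P(L). \tag{12}$$
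The average of $\Lambda_t$ over $t\in\Theta'$ is the likelihood ratio of the marginal law of the data. It is therefore below $1/n$ with probability at most $1/n$. Together with (12), this shows that the posterior mass of the true $\theta$ tends to zero in probability.

So an independent posterior draw $(\theta',\psi')$ has $\theta'\ne\theta$ with high probability. View $\psi$ and $\psi'$ as functions of $(y,x)$. By Lemma 2(c) and (11), $\langle\psi,\psi'\rangle=o(\rho)$ whenever $\theta'\ne\theta$. Since $\mathcal R_n$ is at least the Bayes risk,
$$\mathcal R_n\ge E\|\psi\|^2-E\langle\psi,\psi'\rangle=E\|\psi\|^2-o(\rho). \tag{13}$$

*The case $\lambda=\infty$.* Let $b_0=(1-\varepsilon)\|b\|_\infty$ on one short interval. Use a single $e_j$, with $l=1$ and $r=\min\mathcal H=o(1/h)$. Take $\vartheta^2=2(1-\varepsilon)L/n$. Then
$$\mathcal E(\psi)=O(\rho r^{2\beta})=o(1),\qquad\|\psi\|_\infty^2=O(\rho r)=o(1).$$
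The variable $\ln\Lambda_\theta$ has mean $(1+o(1))n\vartheta^2/2$ and variance $O(L)$, so (12) holds. Now (13) gives
$$\mathcal R_n\ge\big(2(1-\varepsilon)^2\|b\|_\infty-o(1)\big)L/n .$$
By Lemma 1, this suffices.

*The case $0<\lambda<\infty$.* Choose $b_0$ so that $b\le(1+\varepsilon)b_0$ on its support and $b\le\varepsilon\|b\|_\infty$ elsewhere. Let $\iint$ denote integration over $\mathbb R\times(0,\infty)$ with respect to $\kappa\,dy\,d(s^\gamma)$. For $\eta\ge\max b_0$ and $T>0$, put
$$w:=\frac{b_0(y)(1-s/T)_+}\eta,\qquad S:=\frac w{1-w},\qquad J(\eta,T):=2\eta\lambda+\frac{Q_b}T+\eta\iint\chi(w).$$
By (6), the expression in (2), evaluated at $b$ and $((1+\varepsilon)\eta,T)$, is at most $(1+C_b\varepsilon)J(\eta,T)$. It therefore suffices to prove that $\mathcal R_n\ge(1-\varepsilon-o(1))\rho_n\min J$.

The minimum is attained, and
$$\partial_\eta J=2\lambda-\iint\{S-\ln(1+S)\}.$$
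As $\eta\downarrow\max b_0$, this tends to $-\infty$, because $s^{\gamma-2}$ is not integrable at zero. So the minimum is interior. Differentiating in $\eta$ and $1/T$, and substituting the results into $J$, gives
$$\iint\{S-\ln(1+S)\}=2\lambda,\qquad\iint s\,b_0S=Q_b,\qquad\iint b_0S=\min J. \tag{14}$$

Let $S_j$ be $(1-\varepsilon)S$, evaluated on the interval of $j$ at $s=a_j\rho_n$. These numbers are bounded, and $O(N)$ of them are nonzero. Draw independent $\vartheta_j\sim N(0,S_j/n)$. By (9), Lemma 2(a,b), (14) and the law of large numbers, in probability,
$$\mathcal E(\psi)\to(1-\varepsilon)Q_b,\qquad\|\psi\|^2/\rho_n\to(1-\varepsilon)\min J .$$
Condition the prior on the event $\{\mathcal E(\psi)\le Q_b,\ \sum\vartheta_j^2\le2\sum S_j/n\}$, whose probability tends to one. By (10), $\|\psi\|_\infty^2=O(N^2/n)=o(1)$, since $\gamma<1$. Thus (11) holds.

It remains to check (12). Keep only the coordinates with $S_j>0$. Since $|u|^2=O(N)$, the empirical version of $Euu^T$ has expected squared Frobenius error $O(N^2/n)=o(1)$. Let $\bar u$ be the sample mean of $u$. With high probability, the log-likelihood ratio at every $\vartheta'$ in the support of the prior is then at most
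$$n\bar u^T\vartheta'-(1-o(1))\,n|\vartheta'|^2/2 .$$
Gaussian integration gives
$$2\ln\Lambda_\theta\le(1+o(1))\sum\frac{S_j}{1+S_j}\,n\bar u_j^2-\sum\ln(1+S_j)+o(N).$$
By Lemma 4 and the law of large numbers, the first sum equals
$$\sum\frac{S_j}{1+S_j}(1+n\vartheta_j^2)+o_P(N)=\sum S_j+o_P(N).$$
The function $S-\ln(1+S)$ is convex and vanishes at zero. Hence (9) and (14) yield (12). Apply (13), let $\varepsilon\to0$, and take the supremum over $b$. ∎

For use in Corollary 2(c), we prove Theorem 2 in a slightly stronger form. The estimator may use, in place of $\Phi(t^TX)$, the variables
$$Z_t:=\Phi(\sigma_tt^TX),\qquad1-\epsilon_n\le\sigma_t\le1,\qquad\epsilon_n^2=o(\rho), \tag{15}$$
with nonrandom $\sigma_t$. It may also use any metric within a factor $1+o(1)$ of $\Delta$.

Expand $\psi(y,\Phi(\xi))=\sum_{k\ge1}A_k(y)\mathsf H_k(\xi)$, and define
$$\omega(s):=\sum_{k\ge1}\|A_k\|^2\min(1,ks^2).$$
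This continuous nondecreasing function measures the cost of an error $s$ in the direction.

**Lemma 5** *Write $\Delta=\Delta(\theta,t)$.*

(a) *We have $\omega(s)\le Cs^2$. If $s\le Kh$ and $\omega(s)\le K\rho$, then $\omega(sK^{-4})\le C\rho/K^2$.*

(b) *Every function $F$ of $(y,t^Tx)$ satisfies $\|F-f\|^2\ge\omega(\Delta)/2$.*

(c) *Let $\theta^Tt\ge0$, and let $q_t$ be the joint density of $(Y,Z_t)$. Then*
$$\|g(\cdot|Z_t)-f\|^2+\|q_t-g\|^2\le C\{\omega(\Delta)+\epsilon_n^2\},\qquad q_t(y,z)\le\sigma_t^{-1}\sup_{z'}g(y|z').$$

*Proof* (a) By (8), $\sum k^\beta\|A_k\|^2\le C$, which gives the first claim. Splitting the sum at $k=K^4/s^2$ gives
$$\omega(sK^{-4})\le K^{-4}\omega(s)+C(s^2K^{-4})^\beta .$$

(b) By (7), the squared distance from $f$ to such functions is $\sum\|A_k\|^2\{1-(1-\Delta^2)^k\}\ge\omega(\Delta)/2$.

(c) For $\sigma_t=1$, the first squared norm equals $2\sum\|A_k\|^2\{1-(\theta^Tt)^k\}\le2\omega(\Delta)$. The derivative of $g(y|\Phi(\sigma t^Tx))$ in $\sigma$ has norm at most $C\|\partial_zg\|$, which accounts for $\epsilon_n^2$.

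The density $p_t$ of $Z_t$ is at most $1/\sigma_t$, and
$$\|p_t-1\|^2=\{1-(1-\sigma_t^2)^2\}^{-1/2}-1\le C\epsilon_n^2 .$$
The remaining claims follow from $q_t=p_tE\{f(\cdot|X)\,|\,Z_t\}$ and $\int g^2dy\le\bar B$. ∎

The sign condition in (c) is harmless. Replacing $(\theta,g(y|z))$ by $(-\theta,g(y|1-z))$ changes neither $f$ nor the oracle.

**Lemma 6** *Validation of $k$ fixed functions $F$ on $m$ observations has, for any $\varepsilon\in(0,1)$, expected loss at most*
$$(1+\varepsilon)\min\|F-f\|^2+C\bar B(1+\ln k)/(\varepsilon m).$$

*Proof* The projection does not increase the loss. For a projected $F$, let $W$ be the difference between the one-observation criteria of $F$ and $f$. Then
$$EW=\|F-f\|^2,\qquad|W|\le C\bar B,\qquad EW^2\le C\bar B\,EW.$$
By Bernstein's inequality, with probability at least $1-2ke^{-x}$, every sample mean is within $\varepsilon EW/3+C\bar Bx/(\varepsilon m)$ of its expectation. Compare the chosen member with the best one and integrate in $x$. ∎

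**Proof of Theorem 2** Fix $\varepsilon$. Below, $C$ does not depend on the tuning constants, while $O(\cdot)$ and $o(\cdot)$ may. All bounds are uniform in $(g,\theta)$. Write
$$M^*:=E\|\tilde f^*-f\|^2,\qquad D_n:=\rho_nD(L/N).$$
Each of $M^*$, $D_n$, $L/n$ and $\rho^{-\gamma}/n$ is at most $C\rho$.

*Good directions.* Call $t$ *good* if it is independent of the main sample and $\omega(\Delta(\theta,t))\le C\rho/K^2$. For such $t$, Lemma 5(c) shows that the squared bias of $\tilde g_t$ is that of the oracle, up to $o(\rho)$. Its variance is at most
$$(2\pi\sigma_tn_1)^{-1}\sum_r\int\mu^2du,$$
which exceeds the oracle's variance by at most $C\varepsilon\rho$. Lemmas 4 and 5(c) give, with high probability,
$$\|\tilde f_t-f\|^2\le M^*+C\varepsilon\rho. \tag{16}$$

*Reduction.* The pilot's net has log-size at most $L+C\bar d\ln(1/h)=O(n\rho)$. It contains a $t$ with $\omega(\Delta(\theta,t))\le C\rho$. The same bias–variance calculation and Lemma 6 show that the pilot has MISE $O(\rho)$.

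By (3), $\ln|\Theta_1|\le L+o(n\rho)$, and a ball of radius $Kh$ contains $e^{o(n\rho)}$ points of $\Theta_1$. The $\pi_m$-masses of the balls centered in $\Theta_1$ therefore sum to at most $e^{o(n\rho)}$. So Step 2 shortlists at most $n^2e^{o(n\rho)}$ directions. By (3), Step 1 shortlists $e^{o(n\rho)}$ directions. The remainder of Lemma 6 in Step 3 is thus $o(\rho)$.

It now suffices to prove the following claim.

> With high probability, some member of the list other than the spare pilot has loss at most $\max(M^*,D_n)+C\varepsilon\rho$.

Indeed, the spare pilot is independent of the exceptional event, so that event contributes $o(\rho)$ to the risk. The theorem then follows by letting $\varepsilon\to0$ slowly.

*Case 1: $\omega(Kh)\ge K\rho$.* Choose $s_*\le Kh$ with $\omega(s_*)=K\rho$. By Lemma 5(a), $s_*\ge\sqrt\rho$ for large $n$. By Lemma 5(b) and Markov's inequality, $\Delta(\theta,\hat t)<s_*$ with high probability. On that event, Step 1 shortlists a $t$ with $\Delta(\theta,t)\le s_*K^{-4}$. This $t$ is good by Lemma 5(a), and (16) proves the claim.

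*Case 2: $\omega(Kh)<K\rho$.* The point $t^*\in\Theta_1$ nearest to $\theta$ is good by Lemma 5(a). Take $\theta^Tt^*\ge0$. If $t^*$ is shortlisted, (16) proves the claim. We show that otherwise, outside an event of vanishing probability, one of the mixtures has loss at most $D_n+C\varepsilon\rho$.

Write $\psi=\sum\psi_je_j$. We have
$$\|\psi\|^2\le\frac{\omega(Kh)}{(Kh)^2}\le\frac1K,\qquad\sum a_j\psi_j^2\le(1+o(1))\,(Q-\mathcal E(b)),$$
so $\psi\in\mathcal C$. Apply (10) to $\{a_j\le K\}$ and to the dyadic shells above it. This shows that every $\phi\in\mathcal C$ has $\|\phi\|_\infty=O(K^{(\gamma-1)/2})=o(1)$. Also
$$\sup_z\int\phi^2dy\le\|\phi\|^2+2\|\phi\|\,\|\partial_z\phi\|=o(1).$$

The admissible densities $b$ are equicontinuous, and the empirical distribution function is uniformly consistent. So for $\varepsilon_2$ small enough, with high probability,
$$b+\varepsilon_1\le\bar b\le b+5\varepsilon_1,\qquad\|\hat b-b\|^2=o(\rho).$$
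Condition on such $\bar b$ and $\hat b$. Then $f/\bar b\le1-c_1$ for a fixed $c_1>0$.

*(i) Choice of the grid point.* Take $\varepsilon_1\le\varepsilon/10$. There is a grid point with $\eta\ge\|b\|_\infty+\varepsilon$ and
$$\frac{2\eta L}n+\frac{Q-\mathcal E(b)}T+\frac{\kappa T^\gamma\eta}n\int G(b/\eta)\le D_n+C\varepsilon\rho. \tag{17}$$
To see this, start from a near minimizer of the left side, whose infimum is at most $D_n$. Truncate $T\rho$ to $[\varepsilon^{1/\gamma},1/\varepsilon]$, replace $\eta$ by $\min(\eta+\varepsilon,\varepsilon^{-2})$, and round both up to the grid. By (6), each change costs at most $C\varepsilon\rho$. At this grid point the $S_j$ are bounded.

*(ii) The mixture nearly matches $t^*$.* Let $\langle\cdot,\cdot\rangle_x$ and $|\cdot|_x$ be the inner product and norm of slices at $x$, with weight $1/\bar b$. Put
$$V_t:=F_{mt}-\bar F_m,\qquad\xi_{mt}:=\ell_m(F_{mt})-\ell_m(\bar F_m).$$
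At the new observation $(Y,X)$,
$$\xi_{mt}=\Big[\frac{V_t(Y|X)}{\bar b(Y)}-\langle V_t,f\rangle_X\Big]+\langle V_t,f-\bar F_m\rangle_X-\frac12|V_t|_X^2 .$$
Given $X$ and the past, the bracket has mean zero and variance at most $(1-c_1)|V_t|_X^2$. The other terms are $o(1)|V_t|_X$, and $\xi_{mt}=o(1)$ uniformly. Moreover,
$$\sum_t\pi_{mt}\xi_{mt}=-\tfrac12\sum_t\pi_{mt}|V_t|_X^2 .$$
From $e^\xi\le1+\xi+(\frac12+o(1))\xi^2$ we conclude that $\sum_t\pi_{mt}e^{\xi_{mt}}$ has conditional mean at most one. Therefore $|\Theta_1|^{-1}\sum_t\exp(\sum_m\xi_{mt})$ has mean at most one. With high probability,
$$\sum_m\xi_{mt^*}\le L+o(n\rho).$$

Let $R_m$ and $R_m^*$ be the squared $L_2$ distances, with weight $1/\bar b$, from $f$ to $\bar F_m$ and to $F_{mt^*}$. Given the past, $\xi_{mt^*}$ has mean $(R_m-R_m^*)/2$ and second moment at most $2(R_m+R_m^*)$. The exponential supermartingale for $-\xi_{mt^*}/\ln n$ gives, with probability at least $1-1/n$,
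$$\sum\xi_{mt^*}\ge\frac12\sum(R_m-R_m^*)-\frac2{\ln n}\sum(R_m+R_m^*)-\ln^2n .$$
Write "ave" for the average over the $n'\ge(1-C\varepsilon)n$ values of $m$. With high probability,
$$\mathrm{ave}\,R_m\le(1+o(1))\big(\mathrm{ave}\,R_m^*+2L/n'\big)+o(\rho). \tag{18}$$

*(iii) The loss of $t^*$.* Since $\psi\in\mathcal C$, the projection only reduces the weighted distance to $\psi$. Hidden indices have $r>\delta/h$, so $\sum_{\rm hidden}\psi_j^2=O(\rho)$. Put $\tau_j:=\iint e_j^2q_{t^*}\,dy\,dz$. Lemmas 4 and 5(c) give
$$\mathrm{ave}\,R_m^*\le\mathrm{ave}\sum_j\frac{(1-\nu_{mj})^2\psi_j^2+\nu_{mj}^2\tau_j/m}{\bar b_j}+o_P(\rho). \tag{19}$$
Here each sum is $O(\rho)$. By Lemma 4, each corresponding random loss has standard deviation $O(\sqrt{\rho/n})=o(\rho)$.

For hidden $j$, comparison with integrals gives
$$\mathrm{ave}\,(1-\nu_{mj})^2\le\int_0^1\frac{ds}{(1+sS_j)^2}+O(1/n)=1-w_j+O(1/n),$$
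$$\sum_m\frac{\nu_{mj}^2}m\le\int_0^1\frac{sS_j^2\,ds}{(1+sS_j)^2}+O(1/n)=\chi(w_j)+O(1/n).$$

On bins with $\bar b\ge10\varepsilon_1$ we have $\bar b\le2b$, so there are boundedly many of them. There we use $\tau_j\le\bar b_j$, formula (9), and
$$G(\bar b/\eta)\le G(b/\eta)+C_\varepsilon\varepsilon_1b .$$
On the other bins, $\chi(w_j)/\bar b_j\le C_\varepsilon\varepsilon_1$, while $\sum_{a_j\le T}\tau_j\le CT^\gamma$ by (10). Thus, for $\varepsilon_1$ small enough,
$$\eta\sum_{\rm hidden}\frac{\chi(w_j)\tau_j}{\bar b_j}\le\kappa T^\gamma\eta\int G(b/\eta)+\varepsilon n\rho .$$

After multiplication by $\eta$, the outer indices contribute at most $C\eta\rho/(U\varepsilon_1)$ to (19). By Lemma 2(b), the open indices involve at most $(\delta+o(1))/h$ values of $r$. They therefore contribute at most $C\eta U^{1/(2\alpha)}\delta\rho/(\varepsilon\varepsilon_1)$. Choose $U$, and then $\delta$, so that both contributions are at most $\varepsilon\rho$.

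Put
$$\Gamma:=\sum_{\rm hidden}(\eta/\bar b_j-1)\psi_j^2 .$$
Since $\eta(1-w_j)/\bar b_j\le\eta/\bar b_j-1+a_j/T$, relations (17)–(19) give, with high probability,
$$\eta\,\mathrm{ave}\,R_m\le\Gamma+D_n+C\varepsilon\rho. \tag{20}$$

*(iv) Removal of $\Gamma$.* Suppose that $t^*$ is not shortlisted. Let $W:=\eta/\bar b-1>0$, and let $u(y,x)$ be the hidden part of $\psi$, evaluated at $z=\Phi(\theta^Tx)$.

For every $m$, all but $1/n$ of the mass of $\pi_m$ lies on directions with $\Delta(\theta,t)\ge Kh/2$. Apply Lemma 2(c) for each $y$, and use $\|u\|^2=O(\rho)$ and $\tilde\psi_{mt}\in\mathcal C$. This gives
$$\langle Wu,\bar F_m\rangle=o(\rho).$$
Also $\langle Wu,f\rangle=\langle Wu,u\rangle=\Gamma$, because $W$ is constant on bins. Hence
$$\eta R_m-\|\bar F_m-f\|^2=\|W^{1/2}(f-\bar F_m)\|^2\ge2\langle Wu,f-\bar F_m\rangle-\langle Wu,u\rangle=\Gamma-o(\rho).$$
Combining this with (20) and convexity yields $\|\bar F-f\|^2\le D_n+C\varepsilon\rho$. This proves the claim. ∎

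**Proof of Corollaries 1 and 3** Lemma 1 gives $\rho_n\max\{P,D(L/N)\}\asymp\rho_n+L/n$. Corollary 1 therefore follows from the two theorems. For Corollary 3, take $h^{2\beta}=\rho_n+n^{-1}\ln M$, let $Kh$ be half the minimal distance, and put $\bar d=0$. ∎

**Proof of Corollary 2** Take $h^{2\beta}=\rho_n+d\ln(n/d)/n$. Volume comparison on the sphere gives
$$H(h)=(d-1)\{\ln(1/h)+O(1)\},\qquad\bar d=O(d).$$
Along subsequences with $d\ln(n/d)=o(N)$, we have $H(h)=o(N)$. Along subsequences with $d\ln(n/d)\ge cN$, we have $H(h)\sim d\ln(n/d)/(2\beta)$. So Assumption 2 holds, and (5) holds with the stated $L$. If $d\sim c\,d_n^*$, then $L/N\to c\lambda^*$. Parts (a) and (b) now follow from Lemma 1.

For (c), note that $(d+\ln n)/n=o(\rho)$. Choose $m=o(n)$ with $(d+\ln n)/m=o(\rho)$, and compute the sample covariance $\hat\Sigma$ from $m$ separate observations. With probability at least $1-2/n$,
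$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\rm op}\le C\sqrt{(d+\ln n)/m};$$
see Vershynin (2018, Theorem 4.6.1). On this event, for a suitable $\epsilon_n=o(\sqrt\rho)$, the covariance of $(1-\epsilon_n/2)\hat\Sigma^{-1/2}X$ has spectrum in $[(1-\epsilon_n)^2,1]$.

Run the estimator on these transformed predictors. Conditionally on $\hat\Sigma$, its scores have the form (15), and sines of angles are distorted by a factor $1+o(1)$. The strengthened Theorem 2 applies. The exceptional event contributes $O(1/n)$, because the loss is bounded.

Finally, enumerate the triples $(\alpha,\beta,Q)$ with rational $Q$. Compute the estimators for the first $\lfloor\ln n\rfloor$ triples, leaving out $\lfloor n/\ln n\rfloor$ observations. Validate them on those observations with $\bar B=\ln n$. By Lemma 6 with $\varepsilon=1/\ln n$, this costs a factor $1+o(1)$ and a term $O(n^{-1}\ln^4n)=o(\rho_n)$.

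Dilating $b$ in (2) shows that raising $Q$ to $Q'$ multiplies the right side of (5) by at most $Q'/Q$. Rational radii therefore suffice. ∎
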